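\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NL}{N_{\mathrm{learn}}}
\newcommand{\NA}{N_{\mathrm{audit}}}
\newcommand{\NI}{N_{\mathrm{int}}}
\DeclareMathOperator*{\avg}{avg}

\title{The Sample Complexity of Fair Classification\\ with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many examples are needed to learn a classifier that is nearly as accurate as the best fair model in a class, and nearly fair on each of many overlapping groups? We determine this number, up to absolute constants, for statistical parity, equal opportunity and equalized odds. It is the cost of unconstrained learning, plus the cost of auditing one fixed classifier, plus an interaction term. For models of VC dimension $d$, excess error $\varepsilon$, and disparity $\alpha$ on groups of mass $\gamma$, the interaction term is $0$ for statistical parity, $d/(\gamma\alpha(\alpha+\varepsilon))$ for equal opportunity, and $d/(\gamma\alpha^2)$ for equalized odds. Every learner that outputs a mixture of models pays the largest of these terms under all three criteria, so in-processing alone is suboptimal for the first two. For equalized odds, two overlapping groups already rule out the model-independent guarantee known for two disjoint groups. The upper bounds rest on a transfer theorem for black-box procedures: if the test point is inserted into the sample and the result is bagged, then linear constraints generalize regardless of the complexity of the model. For statistical parity on finitely many groups, we also give an explicit post-processing rule that is learned in one pass.
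\end{abstract}

\section{Introduction}
A fairness constraint is imposed on a training sample, but it is meant to protect people who are not in that sample. A rich model can satisfy the constraint by overfitting, and the danger is greatest for small groups. The usual guarantees therefore ask that \emph{every} protected group contain enough examples to train the whole model.

Post-processing suggests that this requirement is too pessimistic. When the groups are few and disjoint, bias can be removed by fitting a few thresholds \cite{hardt,source}, and the precision of that step does not depend on the model. The source of the present work, \cite{source}, proves that such a rule is consistent when the underlying score converges to the Bayes regressor. In practice, however, groups defined by gender, age and ethnicity overlap, there may be infinitely many of them \cite{kearns}, and the Bayes regressor cannot be learned. We ask what fairness costs in this general setting.

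Let $(x,y)\in\cX\times\{0,1\}$ have an unknown distribution $P$, and write $Pf$ for the expectation of $f$. A classifier $h:\cX\to[0,1]$ gives the probability of predicting $1$, and its error is $\err(h)=P|h(x)-y|$. A group is a function $g:\cX\to\{0,1\}$.

\begin{definition}[Bias \cite{kearns}]\label{def:bias}
For a weight $w\in\{1,\,y,\,1-y\}$, the bias of $h$ on $g$ is
\[
\Delta_w(h,g)=P\big(w\,h\,(g-\beta_g)\big),\qquad \beta_g=P(wg)/Pw,
\]
where $0/0=0$. \emph{Statistical parity} uses $w=1$, \emph{equal opportunity} uses $w=y$, and \emph{equalized odds} uses both $w=y$ and $w=1-y$.
\end{definition}

The bias equals the mass $P(wg)$ times the disparity $\E[h\mid g=1,w=1]-\E[h\mid w=1]$.

Fix a class of groups $\cG$ with allowances $\tau_g\ge0$. Fix also a class $\cH$ of $\{0,1\}$-valued models that contains the two constants, and let $\bH$ be its convex hull.

\begin{definition}[Acceptable Classifier]\label{def:acc}
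Let $\OPT$ be the infimum of $\err(h)$ over all $h\in\bH$ that satisfy $|\Delta_w(h,g)|\le\tau_g$ for every $g\in\cG$ and every weight $w$ of the criterion. A classifier $\hat h$ is \emph{acceptable} if, for all such $g$ and $w$,
\[
\err(\hat h)\le\OPT+\varepsilon\qquad\text{and}\qquad|\Delta_w(\hat h,g)|\le\tau_g+\alpha\,\big(\gamma+P(wg)\big).
\]
\end{definition}

When $\tau_g=0$, an acceptable classifier has disparity at most $2\alpha$ on every group of mass at least $\gamma$. The choice $\gamma=1$ gives the additive notion of \cite{kearns}, up to a factor of two.

Suppose that $\cH$ and $\cG$ have VC dimensions at most $d$ and $k$, and let $\delta$ be the failure probability. Define
\[
\NL=\frac{d+\log(1/\delta)}{\varepsilon^2},\qquad \NA=\frac{k\log(e/\gamma)+\log(1/\delta)}{\gamma\alpha^2}.
\]
The first is the order of the sample size for learning without constraints. The second is the order of the sample size that suffices to estimate the biases of one \emph{fixed} classifier within the tolerance of Definition~\ref{def:acc}. We prove that fair classification takes $\Theta(\NL+\NA+\NI)$ examples, where the interaction term $\NI$ is given in Table~\ref{tab:main}. A learner is called \emph{proper} if its output lies in $\bH$.

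\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&Statistical parity&Equal opportunity&Equalized odds\\
\midrule
Arbitrary learners&$0$&$\dfrac{d}{\gamma\alpha(\alpha+\varepsilon)}$&$\dfrac{d}{\gamma\alpha^2}$\\[3mm]
Proper learners&$\dfrac{d}{\gamma\alpha^2}$&$\dfrac{d}{\gamma\alpha^2}$&$\dfrac{d}{\gamma\alpha^2}$\\
\bottomrule
\end{tabular}
\caption{The interaction term $\NI$.}\label{tab:main}
\end{table}

\begin{example}
A lender wants statistical parity, with $\alpha=\varepsilon$, on all groups in $\cG$ that contain a fraction $\gamma$ of the applicants. In the worst case, a proper learner needs of order $1/\gamma$ times as much data as unconstrained learning. Our learner needs only a constant factor more than unconstrained learning whenever $k\log(e/\gamma)+\log(1/\delta)\le\gamma d$. This holds however the groups overlap.
\end{example}

\section{Related Work}
\textbf{In-Processing:} The methods of \cite{agarwal,kearns} minimize empirical error over $\bH$ under empirical constraints. Their analysis by uniform convergence requires $\tilde O((d+k)/\alpha^2)$ examples for fairness when $\gamma=1$. We show that no proper learner can avoid this dependence on $d$.

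\textbf{Generalization of Constraints:} The closest work is that of Woodworth et al.~\cite{woodworth}. For equalized odds on two disjoint groups, they follow constrained training with a correction on fresh data. This takes $O((d/\varepsilon^2+1/\alpha^2)/p_{\min})$ examples, where $p_{\min}$ is the least probability of a group--label pair. They also show that their first step alone can have disparity of order $\log|\cH|/(np_{\min})$. Cotter et al.~\cite{cotter} seek such model-independent guarantees for general constraints, using a validation set. For general model classes, their sample size grows linearly with the number of constraints. They also assume a feasibility margin larger than the generalization error of the model class. Near exact parity the margin is at most the tolerance, so this assumption brings back the term $d/\alpha^2$. Table~\ref{tab:main} says when model-independent guarantees exist without a margin. To our knowledge, neither improved rate in its first row was known for overlapping groups, and neither were the matching lower bounds.

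\textbf{Post-Processing:} Fair rules can be derived from the Bayes regressor \cite{hardt,source}, also for overlapping groups \cite{xian}. Multicalibrated scores can replace the regressor at a polynomial cost \cite{globus}. Optimal rates under smoothness and margin assumptions are studied in \cite{zeng,hou}. We make no assumption on $P$.

\textbf{Exchangeability and Bagging:} Adding the test point to the sample is the idea behind one-inclusion prediction \cite{hlw} and full conformal prediction \cite{vovk,gibbs}. Exchangeability also gives parity for disjoint groups in regression \cite{chzhen}. These arguments naturally control one constraint at a time, on average over the sample. We need all constraints to hold at once for the realized sample. We obtain this by averaging over splits, a device from the theory of $U$-statistics and cross-validation \cite{hoeffding,bkl}. Other conversions of leave-one-out guarantees, for a single loss, appear in \cite{adenali,dughmi}.

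\textbf{Other Settings:} Sample complexities are known up to logarithmic factors for multicalibration \cite{collina} and for multi-group learning \cite{okoroafor}. Those objectives are met by the Bayes predictor and impose no parity between groups.

\section{Preliminaries}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\|Z\|_r=(\E|Z|^r)^{1/r}$. The empirical mean over a sample $T$ from a distribution $Q$ is $Q_T$, or $Q_m$ for a generic i.i.d.\ sample of size $m$. As usual, we assume that the suprema and choices of minimizers below are measurable.

The \emph{sample complexity} of a criterion is the least $n$ with the following property. For all classes $\cH,\cG$ of VC dimensions at most $d,k$ and all allowances, there is a learner that, for every $P$, maps $n$ i.i.d.\ examples to an acceptable classifier with probability at least $1-\delta$. Throughout,
\[
d\ge1,\qquad k\ge2,\qquad \varepsilon,\alpha\in(0,2^{-10}],\qquad\gamma\in(0,1],\qquad\delta\in(0,1/100].
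\]

\begin{theorem}\label{thm:main}
For each of the three criteria, and for both arbitrary and proper learners, the sample complexity is $\Theta(\NL+\NA+\NI)$, with $\NI$ as in Table~\ref{tab:main}. The implied constants are absolute.
\end{theorem}

The lower bounds hold for randomized learners with unlimited computation. The instances that force an interaction term have at most two groups.

\begin{theorem}\label{thm:lower}
Let all allowances be zero. In each case below there are classes of VC dimensions at most $d$ and $k$ on which every successful learner needs the stated number of examples. In (c)--(e), assume $d\ge7$.
\begin{enumerate}
\item[(a)] Any criterion: $n\gtrsim\NL$.
\item[(b)] Any criterion, with $|\cH|=3$: $n\gtrsim\NA$.
\item[(c)] Equal opportunity, with one group: $n\gtrsim d/(\gamma\alpha(\alpha+\varepsilon))$.
\item[(d)] Equalized odds, with two groups $g_1,g_2$: $n\gtrsim d/(\gamma\alpha^2)$. This holds even if all eight values of $(g_1,g_2,y)$ have probability at least $\gamma/16$.
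\item[(e)] Any criterion, with one group and a proper learner: $n\gtrsim d/(\gamma\alpha^2)$.
\end{enumerate}
\end{theorem}

For $d<7$ we have $\NI\lesssim\NA$, so Theorem~\ref{thm:lower} gives all the lower bounds of Theorem~\ref{thm:main}.

Part (d) isolates the effect of overlap. Hold $\varepsilon$, $\delta$ and the order of the cell probabilities constant. Two disjoint groups then need $O(d+1/\alpha^2)$ examples \cite{woodworth}, whereas two overlapping groups need $\Omega(d/\alpha^2)$.

\section{Fair Classification via Test-Point Insertion}\label{sec:alg}
Let $A$ be any procedure that maps a multiset of $m$ unlabeled points to a classifier. Let $z_i=(x_i,y_i)$, for $1\le i\le 2m-1$, be i.i.d.\ from a distribution $Q$. We call this sample the \emph{pool}. Define
\begin{equation}\label{eq:bag}
\hat h(x)=\avg_{|J|=m-1}\ A\big(x_J\cup\{x\}\big)(x),
\end{equation}
where $J$ ranges over sets of indices. To classify $x$, one draws $J$ at random, runs $A$ with $x$ added to $x_J$, and applies the result to $x$. The function $\hat h$ need not belong to the range of $A$.

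\begin{theorem}[Transfer]\label{thm:transfer}
For every class $\mathcal C$ of bounded functions of $(x,y)$ and every $r\ge1$,
\[
\Big\|\sup_{c\in\mathcal C}\Big|Q(c\,\hat h)-\avg_{|I|=m}Q_I\big(c\,A(x_I)\big)\Big|\Big\|_r\ \le\ \sup_{\varphi:\cX\to[0,1]}\Big\|\sup_{c\in\mathcal C}\big|(Q_m-Q)(c\,\varphi)\big|\Big\|_r .
\]
\end{theorem}

The left side compares the population behavior of $\hat h$ with the \emph{in-sample} behavior of $A$. On the right, the supremum over $\varphi$ is outside the norm. The bound is therefore the error of auditing one fixed classifier, and it does not depend on $A$.

\subsection{Statistical Parity}
Here $w=1$ and $Q=P$. From a labeled sample $S$ of size $m$, compute the empirical error $\err_S$ and
\[
\hat\beta_g=P_S(wg)/P_Sw,\qquad c_g=g-\hat\beta_g,\qquad \hat s_g=\gamma+P_S(wg).
\]
For a multiset $T$ of $m$ points, define
\begin{equation}\label{eq:viol}
\viol_T(h)=\sup_{g\in\cG}\frac{|Q_T(c_gh)-R_g(h)|-\tau_g}{\hat s_g},
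\end{equation}
where the correction $R_g$ is zero for statistical parity. Let $C_0$ be a sufficiently large absolute constant. The learner has three steps.
\begin{enumerate}
\item Draw a fresh sample $T_0$ of size $m$ from $Q$. Let $h_0$ minimize $\err_S(h)$ over $h\in\bH$ subject to $\viol_{T_0}(h)\le C_0\alpha$. Put $v=\err_S(h_0)$.
\item For any $T$, let $A(T)$ minimize $\viol_T(h)$ over $h\in\bH$ subject to $\err_S(h)\le v$.
\item Draw a fresh pool from $Q$ and output the classifier (\ref{eq:bag}).
\end{enumerate}
Step 1 is feasible because $0\in\cH$. Both minima are attained because the restriction of $\bH$ to a finite set is a polytope. The learner uses fewer than $4m$ examples.

\subsection{Equal Opportunity}
Now $w=y$, and we assume $\alpha\le\varepsilon$. The constraints concern positive examples only, but the label of the test point is unknown. If we inserted it into a pool of positives, we would have no control over the predictions on negatives. We therefore hide a few negatives in the pool as \emph{decoys}.

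Put $\rho=\gamma\alpha/\varepsilon$. To sample from $Q$, draw $(x,y)\sim P$ and, if $y=0$, replace $x$ by a blank symbol $\bot$ with probability $1-\rho$. Classifiers, groups and the functions $c_g$ are all defined to vanish at $\bot$. The procedure $A$ does not see the labels of the pool, so it cannot remove the decoys. Instead, as in learning with noisy labels \cite{natarajan}, it subtracts an estimate of their contribution:
\[
R_g(h)=\rho\,P_S\big((1-w)c_gh\big).
\]
The three steps are otherwise unchanged.

The value of $\rho$ balances two errors. The decoys disturb the constraints by about $\sqrt{\rho d/m}$, which must be at most $\gamma\alpha$. They control the error on negatives to within about $\sqrt{d/(\rho m)}$, which must be at most $\varepsilon$.

\subsection{Equalized Odds}
For equalized odds, and for equal opportunity with $\alpha>\varepsilon$, constrained empirical risk minimization (ERM) is already optimal:
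\begin{equation}\label{eq:erm}
\min_{h\in\bH}\ \err_S(h)\quad\text{s.t.}\quad|P_S(wc_gh)|\le\tau_g+20\alpha\hat s_g\quad\text{for all $g$ and $w$.}
\end{equation}
Here $c_g$ and $\hat s_g$ are computed separately for each weight $w$ of the criterion.

\section{Analysis}
\subsection{Sample Size}
\begin{theorem}\label{thm:upper}
There are absolute constants $\Lambda$ and $C$ for which the following holds. In each case below, with probability at least $1-\delta$, the output is acceptable with $(C\varepsilon,C\alpha)$ in place of $(\varepsilon,\alpha)$.
\begin{enumerate}
\item[(a)] The three-step learner for statistical parity, if $m\ge\Lambda(\NL+\NA)$.
\item[(b)] The three-step learner for equal opportunity, if $\alpha\le\varepsilon$ and $m\ge\Lambda(\NL+\NA+d/(\gamma\alpha\varepsilon))$.
\item[(c)] The proper learner (\ref{eq:erm}) for any criterion, if $m\ge\Lambda(\NL+\NA+d/(\gamma\alpha^2))$.
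\end{enumerate}
\end{theorem}

Running these learners with $\varepsilon/C$ and $\alpha/C$ gives the upper bounds of Theorem~\ref{thm:main}. In case (a), labels enter only through $\err_S$, and the proof allows it to be computed from $O(\NL)$ examples. Statistical parity therefore needs no more \emph{labels}, up to a constant factor, than unconstrained learning.

\subsection{Prediction Time}
Each prediction of (\ref{eq:bag}) solves one linear program over $\bH$, of the kind solved by in-processing methods. For statistical parity on $K$ listed groups, this cost can be avoided. It is enough to train $h_0$ once, as in Step 1, and then post-process it. This extends the two-step scheme of \cite{woodworth} to statistical parity on arbitrary overlapping groups. The updates are standard exponential weights on the dual variables \cite{agrawal,agarwal}.

Add the whole population to $\cG$ with allowance zero, and replace each $\tau_g$ by $\min\{\tau_g,2\hat s_g\}$ before Step 1. For $j=(g,\pm)$, let $u_j=\pm c_g/\hat s_g$ and $b_j=\tau_g/\hat s_g$. Start from the uniform distribution $\lambda_1$ on the indices $j$. On fresh unlabeled points $x_1,\ldots,x_m$, set $f_t=\sum_j\lambda_{t,j}u_j$ and
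\begin{equation}\label{eq:post}
\tilde h_t(x)=\begin{cases}0,&f_t(x)>\alpha/\varepsilon\\ 1,&f_t(x)<-\alpha/\varepsilon\\ h_0(x),&\text{otherwise,}\end{cases}
\qquad
\lambda_{t+1,j}\propto\lambda_{t,j}\,e^{\gamma\alpha\,(u_j(x_t)\tilde h_t(x_t)-b_j)}.
\end{equation}
Thus $h_0$ is overruled only when a linear function of the group memberships crosses a threshold. Each update and each prediction takes $O(K)$ operations and one evaluation of $h_0$.

\begin{theorem}\label{thm:post}
There are absolute constants $\Lambda$ and $C$ for which the following holds. Suppose that $m\ge\Lambda\big(\NL+\log(K/\delta)/(\gamma\alpha^2)\big)$. With probability at least $1-\delta$, the classifier $\tilde h=\frac1m\sum_t\tilde h_t$ is acceptable for statistical parity with $(C\varepsilon,C\alpha)$ in place of $(\varepsilon,\alpha)$, and $P|\tilde h-h_0|\le C\varepsilon$.
\end{theorem}

\section{Concluding Remarks}
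The three standard criteria have three different sample complexities. Statistical parity costs only learning plus auditing. Equalized odds can require as much data as learning the model to precision $\alpha$ inside a group of mass $\gamma$. Equal opportunity lies between the two. Whenever a saving is possible, the learner must leave the convex hull of the models to obtain it.

The rates are worst-case over classes of given VC dimensions, and particular classes can be easier. We do not know whether the optimal rate for equal opportunity can be attained by a rule as simple as (\ref{eq:post}).

\section*{Statement of Broader Impact}
These results indicate how much data a fairness guarantee requires, and they show that small groups can sometimes be protected with much less data than uniform convergence suggests. Our classifiers are randomized and use group membership at prediction time. Either feature may be inappropriate or unlawful in a given application. A lower statistical cost is also not a reason to regard one criterion as more just than another.

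\begin{thebibliography}{99}\small
\bibitem{source} I. Alabdulmohsin. Fair classification via unconstrained optimization. arXiv:2005.14621, 2020.
\bibitem{hardt} M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
\bibitem{kearns} M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML, 2018.
\bibitem{agarwal} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.
\bibitem{cotter} A. Cotter, M. Gupta, H. Jiang, N. Srebro, K. Sridharan, S. Wang, B. Woodworth, S. You. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. ICML, 2019.
\bibitem{xian} R. Xian, H. Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.
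\bibitem{globus} I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, A. Roth. Multicalibrated regression for downstream fairness. arXiv:2209.07312, 2022.
\bibitem{zeng} X. Zeng, G. Cheng, E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.
\bibitem{hou} X. Hou, L. Zhang. Finite-sample and distribution-free fair classification. arXiv:2410.16477, 2024.
\bibitem{hlw} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
\bibitem{vovk} V. Vovk, A. Gammerman, G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{gibbs} I. Gibbs, J. Cherian, E. Cand\`es. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.
\bibitem{chzhen} E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. NeurIPS, 2020.
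\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem{bkl} A. Blum, A. Kalai, J. Langford. Beating the hold-out: Bounds for $k$-fold and progressive cross-validation. COLT, 1999.
\bibitem{adenali} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem{dughmi} S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? ALT, 2025.
\bibitem{collina} N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem{okoroafor} P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
\bibitem{natarajan} N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.
\bibitem{agrawal} S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
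\bibitem{ab} M. Anthony, P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory A, 1995.
\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.
\bibitem{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES, 1995.
\bibitem{lls} Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:lower}}
\subsection*{Part (a)}
Let the only group be the whole space, so that all biases vanish. Let $\cH$ contain all binary functions on $d$ points. Then $\OPT$ is the Bayes error, and rounding a classifier at $1/2$ at most doubles its excess error. The claim follows from the classical lower bound $\Omega((d+\log(1/\delta))/\varepsilon^2)$ for agnostic learning \cite[Theorem 5.2]{ab}.

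\subsection*{Part (b)}
\textbf{The instance.} Let $q$ be a power of two with $1/\gamma<q\le2/\gamma$. An instance is $x=(b,z)$, where $b\in\{\pm1\}$ and $z=(z_0,z')\in\mathbb F_q\times\mathbb F_q^k$. There are $K=q^k$ groups, namely $g_\xi=1\{z_0=\langle\xi,z'\rangle\}$ for $\xi\in\mathbb F_q^k$.

Their VC dimension is at most $k$. Indeed, suppose that $k+1$ points lie in one group. One of the vectors $z'$ is a linear combination of the others, and the same relation then holds for $z_0$. Every group that contains the other $k$ points must contain that point too.

Let $\cH=\{0,1,1\{b=1\}\}$, which has VC dimension one. Under $P_0$, let $z$ be uniform and independent of $(y,b)$. Let $(y,b)$ equal $(1,1)$, $(1,-1)$ and $(0,-1)$ with probabilities $1/4$, $1/4$ and $1/2$. The model $1\{b=1\}$ is unbiased and has error $1/4$.

The groups are pairwise independent under $P_0$. Hence the functions $\chi_\xi=g_\xi-1/q$ are orthogonal, with common variance $\omega=(1-1/q)/q\in[\gamma/4,\gamma]$. Put $a=512\alpha\le1/2$, and let $P^\xi$ have density $1+a\chi_\xi yb$ with respect to $P_0$. The law of $(z,y)$ is the same under all these distributions. In each of them $\beta_{g_\xi}=1/q$ and the tolerance on $g_\xi$ is at most $2\alpha\gamma$.

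\textbf{A classifier acceptable for $P_0$ fails for most $P^\xi$.} Let $h$ be acceptable for $P_0$, and put
\[
u(z)=\tfrac14\big(1-h(1,z)+h(-1,z)\big)\in[0,\tfrac12].
\]
Its error under $P_0$ is $1/4+P_0u$, so $P_0u\le\varepsilon$. Call $\xi$ \emph{exceptional} if $|P_0(u\chi_\xi)|>\omega/8$. Bessel's inequality gives $\sum_\xi(P_0(u\chi_\xi))^2\le\omega\varepsilon/2$. So at most $32\varepsilon/\omega\le q/16$ indices are exceptional.

For $w\in\{1,y\}$, passing from $P_0$ to $P^\xi$ increases $\Delta_w(h,g_\xi)$ by
\[
aP_0(hyb\chi_\xi^2)=aP_0\big((\tfrac14-u)\chi_\xi^2\big)=a\big[\omega(\tfrac14-P_0u)-(1-2/q)P_0(u\chi_\xi)\big].
\]
Here we used $\chi_\xi^2=\omega+(1-2/q)\chi_\xi$. If $\xi$ is not exceptional, the increase is at least $a\omega/16\ge8\alpha\gamma$. Then $h$ is not acceptable for $P^\xi$.

\textbf{Change of measure.} Let $L_\xi$ be the likelihood ratio of $n$ examples under $P^\xi$ and $P_0$. Then $\E_0L_\xi L_{\xi'}=1$ for $\xi\ne\xi'$, and $\E_0L_\xi^2=M:=(1+a^2\omega/2)^n$. Success under $P^\xi$ requires either that the output is unacceptable for $P_0$, or that $\xi$ is exceptional for it. Average over $\xi$ and apply the Cauchy--Schwarz inequality to each of these two events:
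\[
1-\delta\le\sqrt{\delta(1+M/K)}+\sqrt{Mq/(16K)}.
\]
This is false if $M\le K/q$. Therefore $na^2\gamma\ge(k-1)\log q\gtrsim k\log(e/\gamma)$.

By averaging, there is also a fixed $\xi$ such that, with probability at least $1/2$ under $P_0$, the output is acceptable for $P_0$ and $\xi$ is not exceptional. This event has probability at most $\delta$ under $P^\xi$. The Cauchy--Schwarz inequality gives
\[
1/4\le\delta\,\E_0[1/L_\xi]\le\delta(1+a^2\omega)^n,
\]
since $1/(1+t)\le1-t+2t^2$ for $|t|\le1/2$. Thus $na^2\gamma\ge\log(1/(4\delta))$, which completes (b).

\subsection*{A common step for parts (c)--(e)}
Let $\ell=\lfloor(d-5)/2\rfloor$ and $X_1=\{1,\ldots,\ell\}\times\{\pm1\}$. Each construction has distributions $P_\sigma$, for $\sigma\in\{\pm1\}^\ell$, on a domain that contains $X_1$. Define
\[
\kappa=\kappa_\sigma(h)=\frac1{2\ell}\sum_{i=1}^\ell\sigma_i\big(h(i,1)-h(i,-1)\big)\in[-\tfrac12,\tfrac12].
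\]
The following lemma is a form of Assouad's method.

\begin{lemma}\label{lem:assouad}
Suppose that $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\theta/\ell$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Suppose also that every output that is acceptable for $P_\sigma$ has $\kappa_\sigma\ge1/4$. Then $n\gtrsim d/\theta$.
\end{lemma}
\begin{proof}
For uniform $\sigma$, a successful learner has $\E\kappa\ge(1-\delta)/4-\delta/2\ge1/5$. Pair the sign vectors that differ only in coordinate $i$. Pinsker's inequality gives $\E[\sigma_i(\hat h(i,1)-\hat h(i,-1))]\le\sqrt{n\theta/(2\ell)}$. Hence $1/5\le\frac12\sqrt{n\theta/(2\ell)}$.
\end{proof}

In all three constructions $Py=1/2$, so $\err(h)=1/2-\Gamma$ with $\Gamma=P((2y-1)h)$. We write $\eta(x)=P(y=1\mid x)$. The bounds on $\theta$ follow from $\mathrm{KL}\le\chi^2$, because neighboring distributions differ only over two points of $X_1$.

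\subsection*{Part (c)}
Put $p=\gamma\alpha/(2(\alpha+\varepsilon))\le1/2$ and $a=40(\alpha+\varepsilon)\le1/2$. The only group is $X_1$, which has mass $1/2$ spread uniformly. One further point $x_0$ has mass $1/2$. Let
\[
\eta(i,s)=p(1+as\sigma_i),\qquad\eta(x_0)=1-p,
\]
and let $\cH$ contain all binary functions. Then $\beta_g=p$. If $\mu$ is the mean of $h$ on $X_1$, direct calculation gives
\[
\Delta_y=\frac{p(1-p)}2\big(\mu+a\kappa-h(x_0)\big),\qquad
\Gamma=pa\kappa+\frac{1-2p}2\big(h(x_0)-\mu\big)=\frac{a\kappa}2-\frac{1-2p}{p(1-p)}\Delta_y .
\]
The classifier with $h(i,s)=1\{s=\sigma_i\}$ and $h(x_0)=(1+a)/2$ is unbiased and has $\Gamma=a/4$.

An acceptable classifier has $|\Delta_y|\le2\alpha\gamma=4p(\alpha+\varepsilon)$. It therefore satisfies $a/4-\varepsilon\le a\kappa/2+4(\alpha+\varepsilon)$, which forces $\kappa\ge1/4$. Apply Lemma~\ref{lem:assouad} with $\theta\lesssim pa^2\lesssim\gamma\alpha(\alpha+\varepsilon)$.

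\subsection*{Part (d)}
Put $a=256\alpha\le1/4$. The domain has four regions $X_1,\ldots,X_4$, with masses
\[
\mu_1=\mu_3=\gamma/4,\qquad\mu_2=(1-2a)\gamma/4,\qquad\mu_4=1-\mu_1-\mu_2-\mu_3 .
\]
The distribution is uniform within each region. On $X_1$, let $\eta(i,s)=(1+as\sigma_i)/2$. The region $X_2$ is a single point with $\eta=1/2$. Each of $X_3$ and $X_4$ has one point with $\eta=1$ and one with $\eta=0$. The groups are $g_1=X_1\cup X_3$ and $g_2=X_2\cup X_3$. The class $\cH$ contains all binary functions on these $2\ell+5\le d$ points.

The labels are balanced in every region, so $\beta_g=Pg$ for both weights. Hence
\[
\Delta_y+\Delta_{1-y}=P\big(h(g-Pg)\big),\qquad D_g:=\Delta_y-\Delta_{1-y}=P\big((2y-1)hg\big)-\Gamma\,Pg .
\]

We first exhibit an unbiased classifier with $\Gamma=1/4$. Let $h(i,s)=1\{s=\sigma_i\}$ on $X_1$ and $h=1/2$ on $X_2$. On the positive and negative points of $X_j$, for $j\in\{3,4\}$, let $h=1/2\pm(\mu_2+\mu_j)/(4\mu_j)$. These values lie in $[0,1]$ because $\mu_2\le\mu_j$. The mean of $h$ is $1/2$ in every region, so $\Delta_y+\Delta_{1-y}=0$. The four regions contribute
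\[
(\mu_1-\mu_2)/4,\qquad0,\qquad(\mu_2+\mu_3)/4,\qquad(\mu_2+\mu_4)/4
\]
to $\Gamma$. It follows that $\Gamma=1/4$ and $D_{g_1}=D_{g_2}=0$.

For an arbitrary classifier, the overlap $X_3$ cancels in the difference
\[
D_{g_1}-D_{g_2}=\mu_1a\kappa-(\mu_1-\mu_2)\Gamma=\frac{\gamma a}4(\kappa-2\Gamma).
\]
An acceptable classifier has $\Gamma\ge1/4-\varepsilon$, and each of its four biases is at most $2\alpha\gamma$ in absolute value. Thus $\kappa\ge1/2-2\varepsilon-32\alpha/a\ge1/4$. Apply Lemma~\ref{lem:assouad} with $\theta\lesssim\gamma a^2$.

\subsection*{Part (e)}
Put $a=128\alpha$. The group has mass $\pi=\gamma/2$, and the label is a fair coin independent of membership. A positive example in the group equals $(i,s)\in X_1$ with probability $(1+as\sigma_i)/(2\ell)$. A positive example outside the group equals $x_\pm$ with probability $(1\pm a)/2$. The negatives occupy two further points, one inside the group and one outside.

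Let $\cH$ consist of the constants and, for each $\sigma'\in\{\pm1\}^\ell$, the indicator $h_{\sigma'}$ of $\{(i,\sigma_i'):i\le\ell\}\cup\{x_+\}$. Its VC dimension is at most $\ell+1$.

Suppose that $h\in\bH$ puts total weight $\lambda$ on the nonconstant models. These models contribute $\lambda/2+a\kappa$ to the true positive rate inside the group, and $\lambda(1+a)/2$ outside it. They contribute nothing to the false positive rates. The constants do not affect $\kappa$, $\Gamma$ or the biases. Since $\kappa\le\lambda/2$,
\[
\Delta_{1-y}=0,\qquad\Delta_1=\Delta_y=\tfrac12\pi(1-\pi)\,a\,(\kappa-\lambda/2),\qquad\Gamma\le\lambda(1+a)/4 .
\]
The model $h_\sigma$ is unbiased and has $\Gamma=(1+a)/4$. An acceptable $h\in\bH$ therefore has $\lambda\ge1-4\varepsilon$. Its bias is at most $2\alpha\gamma$ in absolute value, so $\kappa\ge\lambda/2-16\alpha/a\ge1/4$. Apply Lemma~\ref{lem:assouad} with $\theta\lesssim\gamma a^2$. \qed

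\section{Proof of Theorem \ref{thm:transfer}}
Write $\varphi_J(x)=A(x_J\cup\{x\})(x)$. The pairs $(I,i)$ with $|I|=m$ and $i\in I$ correspond bijectively to the pairs $(J,i)$ with $|J|=m-1$ and $i\notin J$. Under this correspondence, $A(x_I)(x_i)=\varphi_J(x_i)$. Hence, for every $c$,
\[
Q(c\,\hat h)-\avg_IQ_I\big(c\,A(x_I)\big)=\avg_J\,(Q-Q_{J^c})(c\,\varphi_J).
\]
Move the supremum over $c$ inside the average and apply Minkowski's inequality. Conditionally on $z_J$, the function $\varphi_J$ is fixed and $z_{J^c}$ is an i.i.d.\ sample of size $m$. Each term of the average is therefore bounded by the right side of the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection*{Tools}
Besides symmetrization and Dudley's entropy integral, we use three published results.
\begin{itemize}
\item A class of VC dimension $a$ has, in $L_2$ of any probability measure and for $0<u\le1$, an internal $u$-cover of log-cardinality $\lesssim1+a\log(e/u)$ \cite{haussler}.
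\item Let $Z=\sup_f|(Q_m-Q)f|$, where $|f|\le U$ and $Qf^2\le\sigma^2$ for all $f$. Integrating the tail bound of \cite{bousquet} gives, for $r\ge1$,
\begin{equation}\label{eq:bousquet}
\|Z\|_r\lesssim\E Z+\sigma\sqrt{r/m}+Ur/m .
\end{equation}
\item For a set $\mathcal T$ of samples and $T=(z_1,\ldots,z_m)$, let $D_{\mathcal T}(T)$ be the minimum of $\big(\sum_i\mu\{T':z_i'\ne z_i\}^2\big)^{1/2}$ over finitely supported probability measures $\mu$ on $\mathcal T$. Then $\E\exp(D_{\mathcal T}^2/4)\le1/Q^m(\mathcal T)$ \cite[Theorem 4.1.1]{talagrand}.
\end{itemize}
We also need a variant of the relative deviation bound of \cite{lls}.

\begin{lemma}\label{lem:dev}
Let $\mathcal F$ and $\mathcal B$ be binary classes of VC dimensions at most $a\ge0$ and $b\ge0$. Let $\varphi$ be a fixed $[0,1]$-valued function, $\nu\in(0,1]$, $r\ge1$ and $D=a\log(e/\nu)+b+r$. If $\nu m\ge D$, then
\[
\Big\|\sup_{F\in\mathcal F,\ B\in\mathrm{conv}\,\mathcal B}\frac{|(Q_m-Q)(\varphi FB)|}{\nu+QF}\Big\|_r\lesssim\sqrt{\frac D{\nu m}} .
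\]
\end{lemma}
\begin{proof}
By linearity we may take $B\in\mathcal B$. For $t\ge\nu$, let $\mathcal F_t=\{F:QF\le t\}$ and $V=\max\{t,\sup_{\mathcal F_t}Q_mF\}$. Cover $\mathcal F_t$ in $L_2(Q_m)$ at radius $u\sqrt\nu/2$. For each center $F'$ with $Q_mF'>0$, cover $\mathcal B$ in $L_2(Q_m(\cdot\mid F'=1))$ at radius $u/2$. This covers the products $\varphi FB$, which have norm at most $\sqrt V$, at radius $u\sqrt V$. The cover has log-cardinality $\lesssim D\log(e/u)$. Symmetrization and Dudley's integral give
\[
E_t:=\E\sup_{F\in\mathcal F_t,\,B\in\mathcal B}|(Q_m-Q)(\varphi FB)|\lesssim\sqrt{D\,\E V/m}.
\]
The same bound with $\varphi=B=1$ gives $\E V\le t+C\sqrt{t\,\E V}$, because $D/m\le t$. Hence $\E V\lesssim t$. The supremum in the lemma thus has expectation at most $\sum_{j\ge0}2E_{2^j\nu}/(2^j\nu)\lesssim\sqrt{D/(\nu m)}$. Now apply (\ref{eq:bousquet}) with $U=\sigma^2=1/\nu$.
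\end{proof}

Fix $r=\log(100/\delta)$. By Markov's inequality, a nonnegative variable $Z$ exceeds $e\|Z\|_r$ with probability at most $\delta/100$. Add the indicator $g_0$ of $\cX$ to $\cG$, with allowance zero. Its bias is always zero, and the VC dimension grows by at most one. Write $s_g=\gamma+P(wg)$ and $c_g=g-\hat\beta_gg_0$.

We prove (a) and (b) together. In case (a), put $\rho=\gamma$; all terms that contain $1-w$ are then zero and need no estimate. In both cases $\rho\le\gamma$, and every $f$ that vanishes at $\bot$ satisfies
\[
Qf=P(wf)+\rho P((1-w)f).
\]
In particular, $Qg\le s_g$. In case (b) we also have $\rho m\varepsilon^2=\gamma\alpha\varepsilon m\gtrsim\Lambda(d+k+r)$. Finally, by Sauer's lemma, the products $gh$ with $g\in\cG$ and $h\in\cH$ form a class of VC dimension $\lesssim d+k$.

\subsection*{The labeled sample}
Apply Lemma~\ref{lem:dev} to $P$, with $\nu=1$, $\gamma$ and $1$, respectively, for the three bounds below. If $\Lambda$ is large enough, then with probability at least $1-\delta/10$, for all $g\in\cG$ and $h\in\bH$,
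\begin{equation}\label{eq:S}
|\err_S(h)-\err(h)|\le\varepsilon,\qquad|\hat s_g-s_g|\le\alpha s_g,\qquad|(P_S-P)((1-w)gh)|\le\varepsilon .
\end{equation}
Condition on such an $S$. Since $\hat\beta_g\hat s_{g_0}\le\hat s_g$, we have
\begin{equation}\label{eq:scale}
s_g/2\le\hat s_g\le2s_g,\qquad\hat\beta_gs_{g_0}\le2\hat s_g\le4s_g .
\end{equation}
For \emph{every} classifier $h$, it follows that
\begin{equation}\label{eq:center}
|P(wc_gh)-\Delta_w(h,g)|\le|\beta_g-\hat\beta_g|\,Pw=|(P-P_S)(wg)-\hat\beta_g(P-P_S)w|\le5\alpha s_g .
\end{equation}
For $h\in\bH$, the last bound in (\ref{eq:S}) gives
\begin{equation}\label{eq:R}
|R_g(h)-Q((1-w)c_gh)|\le2\gamma\alpha .
\end{equation}

\subsection*{Deviations under $Q$}
Apply Lemma~\ref{lem:dev} with $\mathcal F=\cG$, $\mathcal B=\{1\}$ and $\nu=\gamma$, and use (\ref{eq:scale}). For each fixed $[0,1]$-valued $\varphi$ and either sign,
\begin{equation}\label{eq:fixed}
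\Big\|\sup_g\frac{|(Q_m-Q)(\varphi\,(g\pm\hat\beta_gg_0))|}{s_g}\Big\|_r\lesssim\alpha .
\end{equation}
This is where $\NA$ is needed, and $d$ does not enter.

Next, take $\mathcal F=\{(1-w)g_0\}$ and $\nu=\rho$, and let $\mathcal B$ be the class of products $gh$. In case (b) this bounds the deviations by a multiple of $\rho\varepsilon=\gamma\alpha$. So, in both cases,
\begin{equation}\label{eq:decoy}
Z_1(T):=\sup_{g\in\cG,\,h\in\bH}|(Q_T-Q)((1-w)c_gh)|\quad\text{satisfies}\quad\|Z_1\|_r\lesssim\gamma\alpha .
\end{equation}

Finally, let $\psi=(1-y)-y$ in case (a) and $\psi=(1-y)g_0/\rho-y$ in case (b). Then $\err(h)=Py+Q(\psi h)$ for every classifier. Apply the lemma to each term of $\psi$, using $\nu=\rho$ for the term with $1/\rho$ and $\nu=1$ otherwise. For $Z_2(T):=\sup_{h\in\bH}|(Q_T-Q)(\psi h)|$ and each fixed $[0,1]$-valued $\varphi$,
\begin{equation}\label{eq:risk}
\|Z_2\|_r\lesssim\varepsilon,\qquad\|(Q_m-Q)(\psi\varphi)\|_r\lesssim\varepsilon .
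\end{equation}

\subsection*{Accuracy}
Fix, independently of the data, some $h^\star\in\bH$ that meets the allowances and has $\err(h^\star)\le\OPT+\varepsilon$. By (\ref{eq:center}) and (\ref{eq:R}),
\[
|Q_{T_0}(c_gh^\star)-R_g(h^\star)|\le\tau_g+7\alpha s_g+|(Q_{T_0}-Q)(c_gh^\star)| .
\]
By (\ref{eq:fixed}), an absolute constant $C_0$ makes $h^\star$ feasible in Step 1 with probability at least $1-\delta/100$. On this event $v\le\OPT+2\varepsilon$. Hence $h_0$ and all classifiers $A(T)$ have error at most $\OPT+3\varepsilon$.

Condition also on $T_0$, which fixes $A$. Write $h_I=A(x_I)$. Then
\[
Py+\avg_IQ_I(\psi h_I)\le\OPT+3\varepsilon+\avg_IZ_2(z_I).
\]
Use Theorem~\ref{thm:transfer} with $\mathcal C=\{\psi\}$, together with (\ref{eq:risk}) and Minkowski's inequality. We obtain
\begin{equation}\label{eq:accfinal}
\big\|(\err(\hat h)-\OPT)_+\big\|_r\lesssim\varepsilon .
\end{equation}

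\subsection*{In-sample violation}
For a level $t$, let $M_t(T)=\min\{\viol_T(h):h\in\bH,\ \err_S(h)\le t\}$, with $\min\emptyset=\infty$. The events $\{v\le t\}$ and $\{M_t(T_0)\le C_0\alpha\}$ coincide. Thus $\Phi(t)=Q^m\{M_t\le C_0\alpha\}$ is the distribution function of $v$ given $S$. In particular, $\Phi(v)\ge\delta/10$ with probability at least $1-\delta/10$. We claim that every such value of $v$ satisfies
\begin{equation}\label{eq:M}
\|(M_v)_+\|_r\lesssim\alpha,
\end{equation}
where the norm is over a fresh sample $T$.

Put $U_g=(g+\hat\beta_gg_0)/\hat s_g$. Then $|c_g|/\hat s_g\le U_g\le2/\gamma$, and $QU_g\le4$ by (\ref{eq:scale}). By (\ref{eq:fixed}), the variable $W(T)=\sup_g|(Q_T-Q)U_g|$ has $\|W\|_r\lesssim\alpha$. The set
\[
\mathcal T=\{T':M_v(T')\le C_0\alpha,\ W(T')\le e\|W\|_r\}
\]
has probability at least $\delta/20$. Talagrand's inequality gives $\|D_{\mathcal T}\|_{2r}\lesssim\sqrt r$.

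Fix any $T$. For $T'\in\mathcal T$, $h'=A(T')$, any group and either sign,
\begin{align*}
\frac{\pm(Q_T(c_gh')-R_g(h'))-\tau_g}{\hat s_g}
&\le C_0\alpha+\frac1m\sum_{i:\,z_i\ne z_i'}\big(U_g(z_i)+U_g(z_i')\big)\\
&=C_0\alpha+(Q_{T'}-Q_T)U_g+\frac2m\sum_{i:\,z_i\ne z_i'}U_g(z_i).
\end{align*}
Average over $T'$ under the measure that attains $D_{\mathcal T}(T)$. This measure does not depend on $g$. The left side is affine in $h'$, and the averaged classifier lies in $\bH$ and has $\err_S\le v$. Moreover, $\sum_iU_g(z_i)^2\le2m(4+W(T))/\gamma$. The Cauchy--Schwarz inequality yields
\[
M_v(T)\le C_0\alpha+e\|W\|_r+W(T)+2D_{\mathcal T}(T)\sqrt{\frac{2(4+W(T))}{\gamma m}} .
\]
By H\"older's inequality, the last term has $L_r$ norm $\lesssim\sqrt{r/(\gamma m)}\lesssim\alpha$. This proves (\ref{eq:M}).

\subsection*{Fairness}
For each $I$,
\begin{align*}
Q_I(wc_gh_I)={}&\big[Q_I(c_gh_I)-R_g(h_I)\big]+\big[R_g(h_I)-Q((1-w)c_gh_I)\big]\\
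&+(Q-Q_I)((1-w)c_gh_I).
\end{align*}
By (\ref{eq:scale}), (\ref{eq:R}) and $s_g\ge\gamma$, this implies
\[
|Q_I(wc_gh_I)|\le\tau_g+s_g\big(2M_v(z_I)_++2\alpha+Z_1(z_I)/\gamma\big).
\]
The factor in parentheses does not depend on $g$. Its average over $I$ has $L_r$ norm $\lesssim\alpha$, by (\ref{eq:decoy}) and (\ref{eq:M}).

Now apply Theorem~\ref{thm:transfer} with $\mathcal C=\{wc_g/s_g:g\in\cG\}$. Its right side is $\lesssim\alpha$ by (\ref{eq:fixed}). Since $Q(wc_g\hat h)=P(wc_g\hat h)$, inequality (\ref{eq:center}) gives
\begin{equation}\label{eq:fairfinal}
\Big\|\sup_g\frac{(|\Delta_w(\hat h,g)|-\tau_g)_+}{s_g}\Big\|_r\lesssim\alpha .
\end{equation}
Apply Markov's inequality to (\ref{eq:accfinal}) and (\ref{eq:fairfinal}). All the failure probabilities sum to less than $\delta$, which proves (a) and (b).

\subsection*{Part (c)}
For each weight $w$, apply Lemma~\ref{lem:dev} to $P$ with $\mathcal F=\{wg:g\in\cG\}$, $\mathcal B=\cH$ and $\nu=\gamma$. With probability at least $1-\delta$, the first bound in (\ref{eq:S}) holds and $|(P_S-P)(wgh)|\le\alpha s_g$ for all $w$, $g$ and $h\in\bH$. Taking $h=1$ gives (\ref{eq:scale}) and (\ref{eq:center}) as before. Consequently,
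\[
|P_S(wc_gh)-\Delta_w(h,g)|\le10\alpha s_g\le20\alpha\hat s_g\qquad\text{for all }h\in\bH .
\]
Thus $h^\star$ is feasible in (\ref{eq:erm}). The solution has error at most $\OPT+3\varepsilon$ and absolute bias at most $\tau_g+50\alpha s_g$. \qed

\section{Proof of Theorem \ref{thm:post}}
We keep the notation of Appendix~\ref{app:upper}. For $K$ groups and the stated $m$, the bound on $\hat s_g$ in (\ref{eq:S}) and the bound (\ref{eq:fixed}) follow from Bernstein's inequality and a union bound. Capping the allowances does not change the problem, because $|\Delta_1(h,g)|\le Pg\le2\hat s_g$ for every $h$. As before, with probability at least $1-\delta/5$, we have (\ref{eq:scale}), (\ref{eq:center}) and $\err(h_0)\le\OPT+3\varepsilon$. Also,
\[
|u_j|\le1/\gamma,\qquad Pu_j^2\le4/\gamma,\qquad0\le b_j\le2 .
\]

\textbf{A bound for each round.} Define $\phi(h,s)=\min_{q\in[0,1]}\{|q-h|+sq\}$. This function is $1$-Lipschitz in each argument. It satisfies $|\phi(h,s)|\le|s|$ and $\phi(h,s)\le sh$. Put $B=\varepsilon/\alpha$ and
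\[
Z=\sup_{h\in\bH,\ f\in\mathrm{conv}\{u_j\}}\big|(P-P_{T_0})\,\phi(h,Bf)\big| .
\]
By the vector contraction inequality \cite{maurer}, the Rademacher complexity of this class is at most twice the sum of those of $\cH$ and $\{Bu_j\}$. The first is $\lesssim\sqrt{d/m}\lesssim\varepsilon$. The second is $\lesssim B\alpha=\varepsilon$ by Bernstein's maximal inequality. Symmetrization and (\ref{eq:bousquet}) give $\|Z\|_r\lesssim\varepsilon$. Hence $Z\lesssim\varepsilon$ with probability at least $1-\delta/100$.

The value $\tilde h_t(x)$ attains the minimum that defines $\phi(h_0(x),Bf_t(x))$. Write $\bar\ell_{t,j}=P(u_j\tilde h_t)-b_j$. Using the constraint of Step 1, we get for every $t$
\begin{align}
P|\tilde h_t-h_0|+B\langle\lambda_t,\bar\ell_t\rangle&=P\phi(h_0,Bf_t)-B\langle\lambda_t,b\rangle\nonumber\\
&\le Z+B\big(P_{T_0}(f_th_0)-\langle\lambda_t,b\rangle\big)\le Z+BC_0\alpha\lesssim\varepsilon .\label{eq:round}
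\end{align}

\textbf{Exponential weights.} Let $\ell_{t,j}=u_j(x_t)\tilde h_t(x_t)-b_j$ and $\zeta=\gamma\alpha$. Given the past, $\ell_{t,j}$ has mean $\bar\ell_{t,j}$ and second moment at most $16/\gamma$. Also $|\zeta\ell_{t,j}|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the conditional mean of $e^{\pm\zeta\ell_{t,j}}$ by $1\pm\zeta\bar\ell_{t,j}+16\zeta\alpha$. Therefore
\[
\exp\Big(\zeta\sum_{s\le t}(\bar\ell_{s,j}-\ell_{s,j}-16\alpha)\Big)\qquad\text{and}\qquad
\avg_j\ \exp\Big(\zeta\sum_{s\le t}(\ell_{s,j}-\langle\lambda_s,\bar\ell_s\rangle-16\alpha)\Big)
\]
are supermartingales that start at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/10$,
\[
\max_j\frac1m\sum_t\bar\ell_{t,j}-\frac1m\sum_t\langle\lambda_t,\bar\ell_t\rangle\lesssim\alpha+\frac{\log(K/\delta)}{\gamma\alpha m}\lesssim\alpha .
\]

Average (\ref{eq:round}) over $t$ and use convexity:
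\[
P|\tilde h-h_0|+\frac\varepsilon\alpha\,\max_j\big(P(u_j\tilde h)-b_j\big)\lesssim\varepsilon .
\]
The maximum is nonnegative, because $u_j=0$ and $b_j=0$ for the whole population. So each of the two terms is $\lesssim\varepsilon$. The first gives $\err(\tilde h)\le\OPT+C\varepsilon$. The second, together with (\ref{eq:center}), gives $|\Delta_1(\tilde h,g)|\le\tau_g+C\alpha s_g$ for every $g$. \qed

\end{document}
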